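# Partition-Merge and the MAP Labels: Smoothed Recovery Stops at Linear Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partition-Merge (PM) algorithm of Blondel, Jung, Kohli and Shah approximates the *value* of the Maximum A Posteriori (MAP) assignment of a pairwise Markov random field on any graph of polynomial growth. We ask whether it also finds the MAP *labels* once every node potential is perturbed by independent Gaussian noise. The Imry–Ma argument suggests that it should, up to growth rate two. We prove that the threshold is one. On graphs of linear growth, PM mislabels a node with probability proportional to its edge-cut probability. For every growth rate $\rho>1$ and every noise level, there are binary models with couplings $\pm1$ on which any algorithm that looks only to distance $n^{1/\rho}$ mislabels a constant fraction of the $n$ nodes. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm avoids a constant error rate either.

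## 1 Introduction

In applications such as image segmentation, the useful output of MAP inference is the assignment itself. Blondel, Jung, Kohli and Shah [5] showed that its value can be approximated by cutting a graph of polynomial growth into small pieces and solving them separately. No such guarantee holds for the labels in the worst case: on a path whose edges prefer equal labels, the potential at one end decides them all.

That example is fragile, because noise in the node potentials breaks the path into short domains. In the spirit of smoothed analysis [20], we therefore ask: *for which growth rates $\rho$ does PM recover almost all MAP labels of a randomly perturbed model?*

The argument of Imry and Ma [16] suggests an answer. A piece of radius $K$ feels a force of order $K^{\rho-1}$ through its boundary, while the noise inside it has total size $K^{\rho/2}$. So the noise should decide the labels locally whenever $\rho<2$.

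**Summary of results.** This prediction is wrong for every $\rho$ strictly between one and two. At $\rho=1$, PM recovers all but an arbitrarily small fraction of the labels. For every $\rho>1$ we construct models in which a few node potentials control a constant fraction of the MAP labels, although every node is perturbed. This defeats PM and all other local algorithms. The same models can encode the answer to a satisfiability problem in those labels, which makes label recovery computationally hard. The value remains easy to approximate throughout.

The graphs and potentials in the negative results are designed for the purpose, and the constants are very poor. The results say what growth and noise alone can guarantee. They do not say that PM fails on typical inputs.

### Related Work and Our contributions

Gamarnik, Goldberg and Weber [13] proved correlation decay for MAP with random potentials when the node noise is strong relative to the couplings and the degree. Lang, Reddy, Sontag and Vijayaraghavan [17] recover most labels by linear programming on noisy versions of stable instances. We assume neither strong noise nor stability. Worst-case hardness of approximating a solution in Hamming distance is known [11]. Our reduction must also survive noise at every node of a nearly one-dimensional graph.

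**Random fields.** Aizenman and Wehr [3] made the Imry–Ma argument rigorous for spatial averages on $\mathbb Z^d$, $d\le2$. For the ferromagnet on $\mathbb Z^2$, the influence of the boundary on a single label decays exponentially [9, 2]. On $\mathbb Z^3$ it persists at weak noise [15, 10], which rules out local recovery at growth rate three. Dario, Harel and Peled [8] quantified [3] for general interactions, and conjectured that on $\mathbb Z^2$ almost all individual labels are insensitive to the boundary. Our graphs are not lattices, so we do not address that conjecture. Our contribution is to lower the growth rate at which local recovery fails to the optimal $1+\delta$, using only binary spins and pairwise interactions.

**Tools.** We adapt several known ideas. Choosing a random codeword at a price that depends on its index comes from one-shot channel simulation [14, 18]. The link between small energy fluctuations and unstable optimizers is Chatterjee's superconcentration [7]. Hierarchical simulation with sparse errors follows Gács [12]. Replacing a high-degree variable by an expander comes from [19], and writing logic gates as Ising penalties is standard [4].

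**Organization.** Section 2 gives the setup and Section 3 recalls PM. Section 4 states the results. Sections 5 and 6 prove them, and Section 7 concludes.

## 2 Setup

**Graphs.** Let $G=(V,E)$ have $n$ vertices, and let $\mathbf B(v,r)$ be the set of vertices at distance less than $r$ from $v$.

**Definition 1.** $G$ has *growth $(\rho,C)$* if $|\mathbf B(v,r)|\le Cr^\rho$ for all $v\in V$ and all integers $r\ge1$.

**Pair-wise graphical model and MAP.** We use binary pairwise models, that is, Ising models. An *instance* consists of $G$, couplings $J_{uv}$ and *base fields* $\mu_v$. After the instance is fixed, independent *noise* variables $\xi_v\sim N(0,\sigma^2)$ are drawn. The MAP assignment $x^*\in\{\pm1\}^V$ maximizes

$$\mathcal H(x)=\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}(\mu_v+\xi_v)x_v .$$

It is almost surely unique. A *unit instance* has $J_{uv}\in\{\pm1\}$ and $\mu_v\in\{-1,0,1\}$. We identify the bits $1,0$ with the spins $+1,-1$.

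**Label error and locality.** The *error* of an algorithm with output $\hat x$ is the expected Hamming distance $\mathbb E\,d_H(\hat x,x^*)$, taken over the noise and the algorithm's coins. An algorithm is *$r$-local* if $\hat x_v$ depends only on $G$, $J$, shared coins, and the values $\mu_u,\xi_u$ within distance $r$ of $v$. A polynomial-time algorithm reads the binary digits of each $\xi_v$ in order.

## 3 Partition-Merge Algorithm

We recall the algorithm of [5], which has parameters $\varepsilon$ and $K$.

**Step 1. Partition.** Scan the vertices in any order. A vertex that is not yet covered draws a geometric radius with parameter $\varepsilon$, truncated at $K$. The uncovered vertices within that radius form a piece.

**Step 2. Merge.** Solve the model induced on each piece exactly, and concatenate the solutions.

**Guarantees.** By [5, Lemma 1], on a graph of growth $(\rho,C)$ and for small $\varepsilon$, a suitable $K=O_{\rho,C}(\varepsilon^{-1}\log\varepsilon^{-1})$ ensures that each edge is cut with probability at most $2\varepsilon$. If $|J_{uv}|\le1$, the expected loss in $\mathcal H$ is then at most $4\varepsilon|E|$ [5, Theorem 2]. PM is $2K$-local, whichever solver is used in Step 2.

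## 4 Main results

### 4.1 Graphs with linear growth

**Theorem 1.** *Let $G$ have growth $(1,C)$, let $|J_{uv}|\le 1$, and let $\mu$ and $\sigma>0$ be arbitrary. With $K$ as above, PM satisfies*

$$\mathbb P(\hat x_v\ne x_v^*)\le C'\varepsilon\qquad\text{for every }v\in V,$$

*where $C'$ depends only on $C$ and $\sigma$.*

### 4.2 Graphs with superlinear growth

**Theorem 2.** *For all $\rho>1$ and $\sigma>0$ there are $C,c>0$ such that the following holds for infinitely many $n$. There are two unit instances $(G,J,\mu)$ and $(G,J,\mu')$, on an $n$-vertex graph of growth $(\rho,C)$, with these properties.*

*(a) Only $o(n)$ vertices lie within distance $n^{1/\rho}$ of $\{v:\mu_v\ne\mu'_v\}$. Yet under the same noise, the two MAP assignments have expected Hamming distance at least $3cn$.*

*(b) Every $n^{1/\rho}$-local algorithm has error at least $cn$ on one of the two instances.*

**Theorem 3.** *For all $\rho>1$ and $\sigma>0$ there are $C,c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no randomized polynomial-time algorithm has error at most $cn$ on all unit instances of growth $(\rho,C)$.*

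### 4.3 Discussion of results

The value of the MAP assignment can be approximated locally at every growth rate. Its labels can be recovered locally in general only at growth rate one, however strong the noise is. Theorem 1 is elementary, and the work lies in Theorems 2 and 3.

The Imry–Ma argument assumes that two competing states collect independent amounts of noise, so that their values drift apart like a random walk. We let each state choose among many encodings of itself, at every scale. The best encodings of different states then have almost equal values, while still differing in many places.

The proof has three stages. A *chain* carries a key over distance $2^\ell$ with a bias only polynomial in $\ell$, but it needs large couplings. A *hub* imitates one spin with large couplings using only couplings $\pm1$, and is built from chains of smaller hubs. A *comb* uses both to spread one bit over a constant fraction of the graph.

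## 5 Proof of Theorem 1: Linear growth

Degrees are less than $2C$. Call $u$ *frozen* if $|\mu_u+\xi_u|>2C$. A frozen vertex takes the sign of its field in both $x^*$ and $\hat x$. Vertices are frozen independently, each with probability at least $p=\mathbb P(\xi_u>2C)$.

Fix $v$. The spheres of radii $1,\dots,r$ around $v$ have at most $2Cr$ vertices in total, so at least $r/2$ of them have size at most $4C$. The probability that none of the $r$ spheres is entirely frozen is thus at most $(1-p^{4C})^{r/2}$.

Let $D$ be the distance from $v$ to the nearest endpoint of a cut edge. It is independent of the noise, and $\mathbb P(D=r)\le 4C^2(r+1)\varepsilon$. All vertices within distance $D$ of $v$ lie in its piece. If a sphere of radius at most $D$ is entirely frozen, then $x^*$ and $\hat x$ solve the same problem inside it, and so agree at $v$. They also agree if $D=\infty$. Hence

$$\mathbb P(\hat x_v\neq x_v^*)\le 4C^2\varepsilon\sum_{r\ge0}(r+1)(1-p^{4C})^{r/2}. \qquad\blacksquare$$

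## 6 Proofs of Theorems 2, 3: Superlinear growth

Choose an integer $A$ so large that

$$\frac{1+24/A}{\rho}+\frac1{9(A+3)}<1, \tag{1}$$

and put $R=8A+30$. Let $P_0$ be a power of two that is sufficiently large in terms of $\sigma$ and $A$, and let $P_{k+1}=P_k^9$. Logarithms are to base two, and $\operatorname{poly}(\ell)$ has an absolute exponent. The two main ingredients, Lemmas 1 and 2, are proved at the end of the section.

**Chains.** For bits $x,y,z$, the polynomial

$$xy+2xz+2yz-2x-2y-3z+3$$

is zero if $z=\mathrm{NAND}(x,y)$ and at least one otherwise. We write a NAND circuit as an Ising model by subtracting $\Lambda$ times this polynomial for each gate. To *pin* a bit, we subtract $\Lambda$ when it differs from its prescribed value. A configuration is *valid* if it violates no gate or pin.

A chain has parameters $\ell$, $1\le d\le\ell$, $\gamma>0$ and $\Lambda\ge2\ell^7\gamma$, with $\ell$ large. Put

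$$T=\ell^2,\qquad t=20\ell^3,\qquad \lambda_j=\gamma(1+j/\ell),\qquad d_j=d+(\ell-j)(t+T)\le\ell^5\qquad(0\le j\le\ell).$$

Take a complete binary tree of height $\ell$. A node $v$ at height $j$ has a *key* $s_v\in\mathbb F_2^{d_j}$ and, if $j\ge1$, a *seed* $\tau_v\in\mathbb F_2^t$. Each child $u$ of $v$ has key

$$s_u=M_u(s_v,\tau_v),$$

where the $M_u:\mathbb F_2^{d_j+t}\to\mathbb F_2^{d_{j-1}}$ are independent uniformly random affine maps. Let $|\tau|$ be the number of binary digits of $\tau$ read as an integer, with $|0|=0$.

The chain has one *part* for each tree node, and two end parts. The parts lie on a line, with each internal node between the two consecutive leaves whose lowest common ancestor it is.

- A leaf part holds a register of $d_0$ bits for its key.
- The part of an internal node $v$ at height $j$ holds pinned descriptions of the maps on the paths from $v$ to its two neighboring leaves. A circuit reads the two registers and inverts these maps by Gaussian elimination. Its acceptance bit, pinned to $1$, says that both inversions succeed and give the same $(s_v,\tau_v)$. It also writes $|\tau_v|$ in unary on $t$ bits, and we subtract $\lambda_j$ for each of these bits that equals $1$.
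- An end part holds a register of $d$ bits, called a *port*. It checks in the same way that the adjacent leaf decodes to the root key written in the port.

A chain may also have *outputs* of length $d'$, where $6\log\ell\le d'\le\ell$. In that case each leaf part treats its register as the coefficients of a polynomial and evaluates it at $\ell^6$ fixed points of $\mathbb F_{2^{d'}}$. The results are its *output symbols*.

We use circuits of size $\operatorname{poly}(\ell)$ whose wiring does not depend on the maps. Inputs are copied first, so that couplings join only equal or consecutive parts.

Suppose all the maps are injective. By induction on the height, a configuration of the parts in the subtree of $v$ violates nothing exactly when it is generated by a key at $v$ and a choice of seeds. Hence both ports of a valid configuration equal its root key. Two valid configurations with different root keys differ in every leaf register, whatever their seeds. They therefore differ in at least a fraction $1-1/\ell$ of the output symbols.

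An *oblivious perturbation* adds, for each part $\Pi$, a function $f_\Pi$ of its spins and of the registers it reads. We require that $|f_\Pi|\le\gamma$, and that $f_\Pi$ is determined by the maps described in $\Pi$ and by randomness independent of all the maps.

**Lemma 1.** *Under any oblivious perturbation, with probability at least $1-2^{-\ell^2/2}$, all maps are injective and there is a number $\Phi$ such that:*

*(a) every invalid configuration has value at most $\Phi-\Lambda/2$;*

*(b) for every root key, the best valid configuration with that key has value within $\ell^7\gamma$ of $\Phi$.*

We call the chain *quiet* when these conclusions hold.

**Hubs.** A *gadget* is an Ising model with distinguished vertices, called *terminals*. Its *response* is the function of the terminal spins obtained by maximizing over all other spins. Two gadgets are *equivalent* if their responses differ by a constant. When a gadget is attached to a larger model only through its terminals, replacing it by an equivalent one does not change the optimal spins outside it.

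A *star* with parameters $b$ and $(J_i,g_i)_{i\le P}$, where $|J_i|\le1$, is the gadget with center $x$, terminals $a_i$ and value

$$bx+\sum_{i\le P}(J_ix+g_i)a_i .$$

**Lemma 2.** *For each $k\ge0$ there is a gadget with $P=P_k$ terminals, the level-$k$ hub. It has a fixed graph, fixed couplings $\pm1$, noise at every vertex, and random base fields in $\{-1,0,1\}$ independent of the noise. On the same probability space there are a random star and an event "good" with these properties.*

*(H1) The hub is good with probability at least $1-P^{-R}$, and is then equivalent to its star. Always $|b|\le P^{2/3}$. The law of the star is invariant under negating $b$ and all the $g_i$ together.*

*(H2) There are independent reference pairs $(J_i^\circ,g_i^\circ)$ that equal $(J_i,g_i)$ for all but at most $R$ indices. Each has $|J_i^\circ|\le1$ and a law invariant under negating $g_i^\circ$.*

*(H3) For each $i$, with probability at least $1-\sum_{j<k}1/P_j$, both pairs equal $(1,\xi_i)$, where $\xi_i$ is the noise at terminal $i$.*

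*(H4) The hub has at most $P^{A+2}$ vertices. Its terminals have degree one and base field zero, and are at mutual distance at least $L_k=(P_k/P_0)^A$.*

**Simulation by hubs.** Consider a noiseless *target* Ising model in which each spin is assigned a level. To *realize* it, replace each spin by an independent hub of its level. For a target coupling $J$, add several *links*: edges of coupling $\operatorname{sign}J$ between fresh terminals of the two hubs. Then, for a target field $h$, give base field $\operatorname{sign}h$ to several fresh terminals. The result is a unit instance, whose graph and couplings will not depend on the target fields.

Replacing every hub by its star, good or not, gives the *star model*. Maximizing this over all terminals gives the *effective model*, an Ising model on the centers. A spin of level $k$ is *accurate* if its effective field and all its effective couplings are within $3P_k^{2/3}$ of their targets.

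**Lemma 3.** *Assume Lemma 2 for the levels in use. Suppose each spin of level $k$ has at most $P_k^{1/2}$ neighbors, and that its field and couplings have total absolute value at most $P_k^{0.95}$. Then there is a deterministic choice of terminals, leaving some unused in every hub, such that each spin of level $k$ is accurate with probability at least $1-\exp(-P_k^{1/4})$. The choice depends only on the absolute values of the targets. A coupling of size $w\ge1$ uses at most $c_1w$ links, where $c_1$ is an integer depending only on $\sigma$.*

*Proof.* A link of coupling $\eta$ contributes

$$\max_{a,a'}\big[(Jx+g)a+\eta aa'+(J'x'+g')a'\big]=\text{const}+\kappa xx'+\alpha x+\alpha'x'.$$

An unlinked terminal with base field $\eta\in\{-1,0,1\}$ contributes $|Jx+g+\eta|=\text{const}+\alpha''x$. Flipping a center changes either expression by at most $2$, so these coefficients lie in $[-1,1]$.

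First evaluate them at the reference pairs. By symmetry, $\mathbb E\alpha=\mathbb E\alpha'=0$, while $\mathbb E\kappa$ and $\mathbb E\alpha''$ are odd in $\eta$.

Take $\eta=1$, and suppose for the moment that the pairs are $(1,\xi)$ and $(1,\xi')$. Then $\kappa\ge0$, because partial maximization preserves supermodularity. Moreover $\kappa$ is continuous and equals $1$ at $\xi=\xi'=0$. Also $\alpha''=(|2+\xi|-|\xi|)/2$. Both means are therefore positive constants depending on $\sigma$. By (H3), the means at the reference pairs differ from these by at most $8/P_0$, so they are at least some $\kappa_\sigma>0$.

For each target, use terminals one at a time until the sum of the means reaches the target in absolute value. The overshoot is at most $1$. A coupling of size $w$ uses at most $w/\kappa_\sigma+1$ links, and a hub with $P$ terminals uses at most $P^{0.95}/\kappa_\sigma+P^{1/2}+1<P$ of them.

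Apart from $b$, each coefficient at this hub is a sum of at most $P$ independent terms in $[-1,1]$. By Hoeffding's inequality, it is within $P^{2/3}$ of its mean except with probability $2\exp(-P^{1/3}/2)$. Returning from the reference pairs to the actual ones changes it by at most $2R(P^{1/2}+1)$. Since $|b|\le P^{2/3}$, a union bound finishes the proof. $\blacksquare$

A *chain of level $k$* has spins of level $k$, has $8A\log P_k\le\ell\le8(A+3)\log P_k$, and uses $\gamma_k$ and $\Lambda_k$ below. It is attached at its ports by couplings $w_k$:

$$\gamma_k=P_k^{0.75},\qquad w_k=P_k^{0.8},\qquad \Lambda_k=P_k^{0.9}.$$

Thus $\ell^7\gamma_k\le P_k^{0.76}$, and Lemma 3 applies.

If all spins of the chain are accurate, the errors in its effective coefficients total at most $\operatorname{poly}(\ell)P_k^{2/3}\le\gamma_k/2$ per part. The maps affect these errors only through the fields of the bits that describe them. So the errors form an oblivious perturbation. Formally, we apply Lemma 1 after replacing $f_\Pi$ by zero whenever $\max|f_\Pi|>\gamma_k$, which changes nothing when all spins are accurate.

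**Combs.** Let $\ell_k=8(A+3)\log P_k=9^k\ell_0$. A *level-$k$ comb* has a *spine*, which is a chain of level $k$ with $\ell=d=\ell_k$. For $k=0$ that is all. For $k\ge1$ the spine has outputs of length $\ell_{k-1}$. Each output symbol is joined bit by bit, with couplings $w_{k-1}$, to the left port of an independent level-$(k-1)$ comb.

To a level-$k$ comb we add a *controller*, specified later, with at most $P_k^{0.01}$ spins of level $k$. One of them, $o$, is joined with coupling $w_k$ to the first bit of the left port. Each other bit of that port gets an additional field $w_k$. Let $G$ be the graph of the realization, $n$ its number of vertices, and $m$ the number of level-$0$ spines.

Replace the hub of $o$ by its star and fix the center to a bit $\beta$. This separates the comb from the rest of the controller. Let $z^\beta$ be the optimum of the comb, restricted to the vertices of the level-$0$ spines.

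**Lemma 4.** *With probability at least $0.98$, we have $d_H(z^0,z^1)\ge m/2$.*

*Proof.* Consider a spine of level $j$ and replace its hubs by stars. If $j\ge1$, each child comb, together with the terminals linked to it, is attached to the centers by at most $\ell_{j-1}P_{j-1}$ edges of strength at most one. Maximizing over it leaves a function of one output symbol that is within $\ell_{j-1}P_{j-1}$ of a constant. This function takes the place of those links' contributions to the effective fields, which obey the same bound.

Up to a constant, the change in a leaf part is thus at most $2\ell_j^7P_j^{1/9}\le\gamma_j/2$, and it does not depend on the spine's maps. We add it to the perturbation above. Call the spine *sound* if its hubs are good, its spins are accurate, and it is quiet under this perturbation. It has at most $P_j^{8A+25}$ spins, so by Lemmas 1–3 it is sound with probability at least $1-1/P_j$.

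Now replace all good hubs of all spines by stars, and take an optimum for each $\beta$. A good level-$0$ hub is itself its star, as the proof of Lemma 2 shows, so its center is an actual vertex.

Suppose a spine and all its ancestors are sound. Given the centers above it, the spine maximizes its perturbed value plus a term $\pm w'y$ for each bit $y$ of its left port, with $w'\ge w_j/2$. The signs are given by the parent's output symbol, or at the top by $\beta$ and the additional fields. Since $w_j>2\ell_j^7\gamma_j$, quietness forces the optimum to be valid and the port to agree with all these signs.

Call such a spine *active* if its ports differ between the two optima. The top spine is active if it is sound. An active spine of level $j\ge1$ has at least a fraction $1-1/\ell_j$ of its output symbols different, and the sound children attached to these are active. All spines of one level have equally many descendants. The expected fraction of level-$0$ spines that are not active is therefore at most

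$$\sum_{j\ge0}\left(\frac1{\ell_j}+\frac1{P_j}\right)\le\frac1{100}.$$

Each active level-$0$ spine contains a vertex where $z^0$ and $z^1$ differ. Markov's inequality gives the claim. $\blacksquare$

**Size and growth.** In the next lemma and in the proofs of the two theorems, constants may depend on $\sigma$, $A$ and $P_0$, but not on $k$.

**Lemma 5.** *There are constants $c_2$ and $C$ such that $(P_{k+1}/P_1)^{A+3}\le m\le n\le c_2m$, $n=O(P_{k+1}^{A+4})$, and $G$ has growth $(1+24/A,\,C)$.*

*Proof.* A level-$j$ comb contains

$$m_j=\prod_{i=1}^j2^{\ell_i}\ell_i^6=(P_{j+1}/P_1)^{A+3}\prod_{i=1}^j\ell_i^6$$

level-$0$ spines. Its own spine has at most $2^{\ell_j}\operatorname{poly}(\ell_j)P_j^{A+2}$ vertices, which is $O(m_j\operatorname{poly}(\ell_j)/P_j)$. These ratios are summable, so the comb has $O(m_j)=O(P_{j+1}^{A+4})$ vertices. The controller has at most $P_k^{A+3}$ vertices. This proves the size bounds.

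Given $v$ and $r$, choose $j$ with $L_j\le r<L_{j+1}$ and write $P=P_j=O(r^{1/A})$. If $j>k$, then $n=O(r^{1+4/A})$ and we are done. If $j<k$, divide $G$ into *blocks*: the level-$j$ combs, and the level-$(j+1)$ hubs that make up the rest. (Each hub of positive level is a union of hubs of the previous level.) If $j=k$, take $G$ as a single block.

Each terminal carries at most one link. A shortest path that enters a level-$(j+1)$ hub and leaves it must therefore have length at least $L_{j+1}>r$. Such a hub is adjacent to at most $P^9$ blocks, and a level-$j$ comb is adjacent only to hubs, at most $\ell_j\le P$ of them. So $\mathbf B(v,r)$ meets $O(P^{10})$ blocks.

By the construction in the proof of Lemma 2, each block consists of $O(P^9)$ chains of level $j$ and $O(P^9)$ further level-$j$ hubs. Here we count a child comb with the leaf part to which it is attached, so each part has $O(P^{A+5})$ vertices. A chain can be entered only at its ends, and crossing a part takes at least $L_j$ steps. The ball thus meets $O(r/L_j)$ parts of each chain. Hence

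$$|\mathbf B(v,r)|=O\big(P^{19}\cdot (r/L_j)\cdot P^{A+5}\big)=O(rP^{24})=O(r^{1+24/A}).\qquad\blacksquare$$

**Completing Proof of Theorem 2.** Let the controller be the single spin $o$, with target field $\Lambda_k$ in one instance and $-\Lambda_k$ in the other. Use the same randomness in both, and let $k\to\infty$.

With probability $1-o(1)$, the hub of $o$ is good and $o$ is accurate in both instances. The comb acts on its center through only $c_1w_k=o(\Lambda_k)$ links, so the center follows its field. The two MAP assignments then restrict to $z^1$ and $z^0$. By Lemmas 4 and 5, their expected distance is at least $m/3\ge3cn$, where $c=1/(9c_2)$. The base fields are independent of the noise, so we can fix a pair $(\mu,\mu')$ for which this bound holds.

The two instances differ on at most $P_k=O(n^{1/(9(A+3))})$ vertices. By Lemma 5 and (1), only $o(n)$ vertices lie within distance $n^{1/\rho}$ of these. This proves (a).

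Run an $n^{1/\rho}$-local algorithm on both instances, with the same noise and coins. Its two outputs differ on $o(n)$ vertices, so its two errors sum to at least $3cn-o(n)$. This proves (b). $\blacksquare$

**Completing Proof of Theorem 3.** Consider 3-CNF formulas $\varphi$ described by $q$ bits. Let the controller be a circuit, with penalty $\Lambda_k$, that reads a pinned description of $\varphi$ and a free assignment and outputs the truth value $o$. Add a reward $P_k^{0.85}$ for $o=1$. Take the least $k$ for which the circuit has at most $P_k^{0.01}$ spins. Then $n=q^{O(1)}$, and Lemma 3 applies.

Only the fields of the pinned bits depend on $\varphi$, and each takes two values. With probability $1-o(1)$, all controller hubs are good and all its spins are accurate for both values. The total coefficient error in the controller and the influence of the comb are then $O(w_k)$. This is much less than the reward, which is much less than $\Lambda_k$. So the optimum of the controller is valid, and has $o=1$ exactly when $\varphi$ is satisfiable. Thus $x^*$ restricts to $z^1$ or $z^0$ accordingly, and neither vector depends on $\varphi$.

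Suppose a polynomial-time algorithm has error at most $n/(40c_2)$. By Markov's inequality, it mislabels fewer than $m/4$ vertices with probability at least $0.9$. By Lemma 4, testing whether its output is closer to $z^1$ or to $z^0$ decides any fixed $\varphi$ correctly with probability at least $2/3$.

We now use Adleman's argument [1]. For some choice of $O(q)$ samples of all the randomness, the majority of the tests is correct for all $2^q$ formulas. For each sample, take as advice the instance with both versions of each pin, the coins, the polynomially many noise digits the algorithm can read, and $z^0,z^1$. This puts 3-SAT in $\mathsf{P/poly}$. $\blacksquare$

**Proof of Lemma 2.** The level-$0$ hub is an actual star with $P_0$ terminals, couplings $1$ and base fields $0$. It is good if the noise at its center has absolute value at most $P_0^{2/3}$. Take $b$ to be this noise if the hub is good and $0$ otherwise, and take both pairs to be $(1,\xi_i)$. Properties (H1)–(H4) hold for large $P_0$.

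For the inductive step write $P=P_k$ and $w=w_k$, and put

$$R_1=18R(2+8c_1),\qquad R_2=6R\cdot3^{R_1+1},\qquad N=2\cdot3^{R_2+1}P^9 .$$

*Construction.* For every large even $N$ there is a cubic graph $X$ on $N$ vertices in which each set $S$ with $|S|\le N/2$ has at least $|S|/6$ outgoing edges [6]. Our target model has a level-$k$ spin for each vertex of $X$. For each edge $e=uv$ it has an independent chain of level $k$, with $d=1$, $\ell=8A\log P$ and no outputs. The two ports are joined to $u$ and $v$ with coupling $w$. All target fields of this chain are multiplied by an independent uniform sign $\theta_e$, which at most complements the meaning of its bits.

Realize this model. Greedily choose $P^9$ vertices of $X$ at mutual distance greater than $R_2$, and *export* one unused terminal from the hub of each. These are the terminals of the new hub.

There are at most $P^{8A+10}$ sub-hubs, and so at most $P^{9A+12}\le P_{k+1}^{A+2}$ vertices. A path between exported terminals crosses a whole chain, so its length is at least $2^\ell L_k=L_{k+1}$. This gives (H4).

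*The bias.* In the star model, delete the exported terminals and fix all centers of $X$ to a common value $x$. The optimum has the form $\text{const}+Dx$, with

$$D=\sum_uD_u+\sum_eD_e .$$

Here $D_u$ comes from the center field and unused terminals of $u$, and $D_e$ from the chain of $e$ and the terminals linked to it. Each term has absolute value at most $2P$.

Negating every $\theta_e$ and the fields of every star preserves the joint law and negates $D$, so $\mathbb ED=0$. The randomness consists of $5N/2$ independent variables, one for each vertex and edge of $X$, and each affects at most four terms. The bounded differences inequality gives

$$\mathbb P(|D|>P^6/2)\le2\exp\big(-P^{10}/(1280N)\big),$$

which is exponentially small in $P$.

Call the new hub *good* if at most $R$ sub-hubs are bad, all spins are accurate, all chains are quiet in the effective model, and $|D|\le P^6/2$. Sub-hubs are independent, and the expected number of bad ones is at most $P^{-20}$. So the first condition fails with probability at most $P^{-20R}$. The others fail with probability smaller than any fixed power of $P$. The total is at most $P^{-9R}=P_{k+1}^{-R}$.

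*Rigidity.* Assume the new hub is good, and replace only its good sub-hubs by stars. Call an edge of $X$ *damaged* if its chain or one of its endpoints has a bad hub. There are at most $3R$ damaged edges. Let $U$ be the set of vertices of $X$ with good hubs.

The chain of an undamaged edge $uv$ is attached by effective couplings $w',w''$ within $3P^{2/3}$ of $w$. It is quiet and $\Lambda_k\gg w$, so its optimum is valid and has equal ports. Its contribution is therefore within $\ell^7\gamma_k$ of $\Phi+|w'x_u+w''x_v|$. Up to a constant, this is $wx_ux_v+e_{uv}(x_u,x_v)$ with $|e_{uv}|\le P^{0.77}$.

Fix the exported terminals, and maximize over everything else except the centers in $U$. Up to a constant, the result is

$$\Psi=\sum_{uv\text{ undamaged}}\big(wx_ux_v+e_{uv}(x_u,x_v)\big)+\sum_{u\in U}h_ux_u+\Psi_0 .$$

Here $h_u$ is the effective field, corrected for a possible exported terminal, so $|h_u|\le3P^{2/3}+2$. The term $\Psi_0$ is the true contribution of the damaged chains and bad hubs, minus the contributions of their links to the $h_u$. Flipping $x_u$ changes $\Psi_0$ by at most $4c_1w$ for each damaged edge at $u$.

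Take a maximizer of $\Psi$. Let $S$ be a connected component of the set of vertices of $U$ with the minority sign, and let $\delta$ be the number of damaged edges meeting $S$. Every undamaged edge leaving $S$ is unsatisfied. So flipping $S$ gains at least

$$2w\Big(\frac{|S|}6-\delta\Big)-|S|\big(6P^{0.77}+6P^{2/3}+4\big)-8c_1w\delta\ \ge\ w\Big(\frac{|S|}6-(2+8c_1)\delta\Big).$$

The gain cannot be positive, so $\delta\ge1$ and $|S|\le R_1$.

Let $Z$ be the set of vertices of $X$ within distance $R_1$ of an endpoint of a damaged edge. We have shown that in every optimum, for all values of the exported terminals, the centers outside $Z$ are equal. Note that $|Z|\le R_2$ and that $X[Z]$ has at most $R$ components.

*The new star.* Fix the centers outside $Z$ to $x$. The model splits into independent subsystems. Each component of $X[Z]$, with its incident chains, forms one of them. It contains at most one exported terminal, because $|Z|\le R_2$. Each other exported terminal is a subsystem by itself. Every function of two spins is a multilinear polynomial, so the response of the new hub is

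$$\text{const}+\max_{x=\pm1}\Big[b'x+\sum_i(J_i'x+g_i')a_i\Big].$$

Terminal $i$ has a single edge, of strength at most one, so $|J_i'|\le1$. Outside the subsystems that meet $Z$, the contributions to $b'$ and $D$ are the same. Those subsystems contribute at most $3P|Z|$ to $b'$, and the corresponding terms of $D$ total at most $8P|Z|$. Hence

$$|b'|\le P^6/2+11R_2P\le P_{k+1}^{2/3}.$$

As reference pairs, take the parameters that the exported terminals have in their level-$k$ stars. They come from different sub-hubs, so they are independent, and they are symmetric by (H1). They equal $(J_i',g_i')$ except for at most one index per component of $X[Z]$. If the new hub is not good, define its star to have the reference pairs and $b'=0$. This gives (H2). The two families of pairs coincide unless some sub-hub is bad, which has probability at most $1/P$. This gives (H3).

Finally, multiply all base fields, all noise variables, and the fields of the star and of the reference pairs by one independent uniform sign. The noise is still independent Gaussian noise, independent of the base fields. The joint law of the reference pairs is unchanged, and equivalence is preserved. The star now has the symmetry required in (H1). $\blacksquare$

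**Proof of Lemma 1.** Condition on the randomness that is independent of the maps. For a node $v$ and a key $s$, choose seeds at and below $v$, generate the keys, and evaluate the circuits in its subtree. Let $F_v(s)$ be the maximum, over the seeds, of the sum of the $f_\Pi$ in this subtree minus the prices $\lambda_j|\tau|$ of the seeds.

By obliviousness, $F_v$ depends only on maps $M_u$ with $u$ strictly below $v$. If $v$ has height $j$ and children $u,u'$, then $F_v$ is within $\gamma$ of

$$\tilde F(s)=\max_\tau\big[F_u(M_u(s,\tau))+F_{u'}(M_{u'}(s,\tau))-\lambda_j|\tau|\big].$$

For $v$ at height $j$, put

$$[F_v]=\lambda_j\log\operatorname{avg}_s2^{F_v(s)/\lambda_j}.$$

Call a key *typical* if $F_v(s)\ge[F_v]-4T\lambda_j$. Call $v$ *flat* if all but a fraction $2^{-T}$ of its keys are typical. Leaves are flat, since $|F_v|\le\gamma$ there.

**Proposition 1.** *Condition on the maps strictly below $u$ and $u'$. If $u$ and $u'$ are flat, then $v$ is flat with probability at least $1-2^{1-T}$.*

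*Proof.* Write $\lambda=\lambda_j$ and $\lambda'=\lambda_{j-1}$, and subtract constants so that $[F_u]=[F_{u'}]=0$. Let $Y=F_u(y)+F_{u'}(y')$ for independent uniform keys $y,y'$. The maps are uniformly random and affine, so as $(s,\tau)$ varies, the variables

$$F_u(M_u(s,\tau))+F_{u'}(M_{u'}(s,\tau))$$

are pairwise independent copies of $Y$.

For integers $i\ge1$, let $Q(i)$ be the largest number with $\mathbb P(Y\ge Q(i))\ge2^{-i}$. Since $\mathbb E2^{Y/\lambda'}=1$, we have $Q(i)\le\lambda'i$. Flatness of the children gives $Q(1)\ge-8T\lambda'$. Let $i_*$ maximize $Q(i)-\lambda i$, and let $H$ be the maximum. Then

$$-\frac\gamma\ell\, i_*\ \ge\ H\ \ge\ -8T\lambda'-\lambda\ \ge\ -18T\gamma .$$

Hence $i_*\le18\ell^3$, and $i_*+2T\le t$.

*Lower bound.* Fix $s$. Among the $2^{i_*+2T}$ seeds with $|\tau|\le i_*+2T$, the expected number whose copy of $Y$ is at least $Q(i_*)$ is at least $2^{2T}$. By Chebyshev's inequality, there is no such seed with probability at most $2^{-2T}$. By Markov's inequality, with probability at least $1-2^{-T}$,

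$$\tilde F(s)\ge H-2T\lambda\quad\text{for all but a fraction }2^{-T}\text{ of the keys.} \tag{2}$$

*Upper bound.* For every $i\ge1$,

$$\mathbb P(Y>H+\lambda i)\le\mathbb P(Y>Q(i))<2^{-i}.$$

This probability is zero for $i\ge2\ell^5$, because there are at most $2^{2\ell^5}$ pairs $(y,y')$. Summing over intervals of length $\lambda$ gives $\mathbb E2^{(Y-H)/\lambda}\le4\ell^5$. Also $\sum_\tau2^{-|\tau|}=1+t/2$. Bounding the maximum over seeds by a sum, we get $\mathbb E2^{(\tilde F(s)-H)/\lambda}\le44\ell^8$ for each $s$. So with probability at least $1-2^{-T}$,

$$[F_v]\le H+\lambda\big(T+\log(44\ell^8)\big)+\gamma. \tag{3}$$

Since $\gamma\le\lambda$ and $\log(44\ell^8)+2\le T$, inequalities (2) and (3) show that $v$ is flat. $\blacksquare$

We return to Lemma 1. Since $\max F_v\le[F_v]+\lambda_j\ell^5$, every typical key satisfies

$$F_v(s)\ge\max F_v-3\ell^5\gamma. \tag{4}$$

Let $s_v^0$ be the key generated at $v$ when the root key and all seeds are zero. Unless $v$ is the root, $s_v^0$ is uniform and independent of $F_v$. Each map fails to be injective with probability at most $2^{-T}$. By Proposition 1 and a union bound, with probability at least $1-2^{\ell+3-T}\ge1-2^{-\ell^2/2}$, all maps are injective, all nodes are flat, and $s_v^0$ is typical at every non-root node. The root has fewer than $2^T$ keys, so all of its keys are then typical. Assume all this.

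Put $\Phi=\max F_{\rm root}$. The two end parts add at most $2\gamma$ in absolute value to a valid configuration, so (4) gives (b).

For (a), take a configuration with $\nu\ge1$ violations. Mark every node whose part contains a violation, together with its ancestors. The number $p$ of marked nodes is at most $\nu(\ell+1)$. Let $W$ be the set of roots of maximal unmarked subtrees, so that $|W|\le p+1$. These subtrees violate nothing, and prices are nonnegative. The value of the configuration is therefore at most

$$\sum_{v\in W}\max F_v+(p+2)\gamma-\nu\Lambda .$$

On the other hand, taking root key zero and seed zero at every marked internal node shows that

$$\Phi\ge\sum_{v\in W}F_v(s_v^0)-p\gamma .$$

By (4), the value is at most

$$\Phi+(p+1)(3\ell^5+2)\gamma-\nu\Lambda\ \le\ \Phi-\nu(\Lambda-\ell^7\gamma)\ \le\ \Phi-\Lambda/2.\qquad\blacksquare$$

## 7 Conclusion

Polynomial growth is enough for PM to approximate the MAP value. For the labels of a perturbed model, linear growth is enough and no larger growth rate is, either for local algorithms or, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, for efficient ones. A label guarantee at any $\rho>1$ must therefore use more about the model than growth, bounded couplings and a fixed level of node noise.

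Our results do not cover growth functions strictly between these cases, such as $r\log^2 r$. They also leave open what happens when the couplings are perturbed as well, or when marginals replace the MAP assignment.
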